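# Convergence and Domain Complexity of Plate Models with Unequal Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each plate in a plate model has its own domain, and these domains may differ greatly in size. We study how the probability of a fixed query, without evidence, depends on the sizes when variables are binary and aggregation is existential. For sizes $(n,N,N)$ with $N=N(n)\ge n$, this probability converges in every three-plate model if and only if $(\log N)/n$ tends to $0$ or to $\infty$. The construction behind this result also shows that domain complexity is $\#\mathsf P_1$-hard with three plates. This bound is tight. Even with sizes written in binary, error $2^{-t}$ ($t$ in unary) is attained in polynomial time with one call to a $\#\mathsf P_1$ oracle, and with no oracle if there are only two plates.

## 1 Introduction

Plates describe large Bayesian networks by repeating a few nodes over sets of individuals. These sets are seldom comparable: a topic model may have a handful of topics and millions of documents. It is natural to ask how much their sizes affect an inference.

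Cozman and Mauá [6] showed that in "classic" plate models the sizes have no effect on a fixed query, so that domain complexity is constant. They left open the domain complexity of *enhanced* plate models, where a node may aggregate over a plate, and they set aside sizes written in binary.

Earlier work suggests that their constant bound might survive in approximate form. Over a single growing domain, first-order sentences obey a zero-one law [9], and query probabilities converge in several relational languages [10, 12, 18]. On the other hand, exact model counting is $\#\mathsf P_1$-hard with three logical variables [1], while it is polynomial in the domain size with two [17]; see [7] for related results on Bayesian networks. Convergence also fails in monadic second-order logic over a random binary relation [11]. These negative results do not directly apply to plates. A plate model has no equality, and it has no relation between two individuals of the same domain.

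In this paper we show that plates of unequal sizes overcome both restrictions. After some definitions (Section 2), we build fixed models, with one small plate and two exponentially larger ones, that decide any given property of the small size in the linear-time hierarchy (Section 3). We then determine exactly when all three-plate models converge along sizes $(n,N,N)$ with $N\ge n$ (Section 4). Convergence holds for subexponential $N$, fails for exponential $N$, and *holds again* for superexponential $N$.

Finally we settle the open question on domain complexity (Section 5). It is $\#\mathsf P_1$-hard with three plates and explicitly listed domains. One might expect binary sizes to make matters exponentially worse. We show that, for any number of plates, the first $t$ bits of the probability still require only one call to $\#\mathsf P_1$.

## 2 Plates

We use the enhanced plate models of [6]. A model with $r$ plates has $r$ logical variables (*logvars*), the $i$th ranging over its own domain $[N_i]=\{1,\dots,N_i\}$. The model is a directed acyclic graph of binary *parvariables*, each with a fixed set of logvars. There are two kinds of nodes:

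- A *table node* has a rational conditional probability table, and its logvars include those of its parents.
- An *aggregation node* is defined by $X=\exists\chi\,Y$, where the parent $Y$ has the logvars of $X$ and one more logvar $\chi$.

Instantiating the logvars in all possible ways yields a Bayesian network.

A *plate formula* is built from parvariables, each written with its own logvars, by connectives and quantifiers. It can be added to a model, subformula by subformula, without new plates.

A *query* is a fixed conjunction of ground assignments. It mentions only individuals in $[n_0]$, for a constant $n_0\ge1$, and we assume all sizes are at least $n_0$. Its probability is denoted by $p(N_1,\dots,N_r)$. There is no evidence. Logarithms are in base two.

It is convenient to move all randomness to the roots. Give each table node a new parent with the same logvars, holding one independent biased bit per row of the table. The node is then a deterministic function of its parents. For a set $\sigma$ of logvars, the *$\sigma$-noise* is the tuple of new parents whose logvars are exactly $\sigma$. Noises are independent across sets $\sigma$ and across instantiations. We discard noise values of probability zero.

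The class $\#\mathsf P_1$ consists of the $\#\mathsf P$ functions on unary inputs. Adapting the terminology of [6], a problem is $\#\mathsf P_1[1]$-*equivalent* if it is $\#\mathsf P_1$-hard under polynomial-time Turing reductions and can be solved in polynomial time with one call to a $\#\mathsf P_1$ function.

The *linear-time hierarchy* $\mathsf{LinH}$ contains the languages accepted in linear time with a bounded number of alternations. We use the following consequence of [13, 19]. If $\{1^n:n\in L\}\in\mathsf{LinH}$, then some monadic second-order sentence holds in $(\{0,\dots,n-1\},<,+)$ exactly when $n\in L$. Here $n\ge 1$, and $+$ is a ternary relation.

## 3 Arithmetic with three plates

Take logvars $x,y,z$ with domains of sizes $n,N,N$. Take as roots the fair coins
$$A_1(x,y),\dots,A_k(x,y),\qquad H_1(x,y),\dots,H_m(x,y),\qquad B_1(x,z),\dots,B_k(x,z).$$
An individual $b$ of plate $y$ carries the sets $A_i[b]=\{a\in[n]:A_i(a,b)=1\}$, and likewise the sets $H_h[b]$. An individual $c$ of plate $z$ carries the sets $B_i[c]$.

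Call an outcome *rich* if every $k$-tuple of subsets of $[n]$ occurs both as $(A_i[b])_{i\le k}$ and as $(B_i[c])_{i\le k}$. By the union bound,
$$\mathbb P(\text{not rich})\le 2^{kn+1}\exp(-N2^{-kn}).\tag{1}$$

Richness lets the large plates quantify over subsets of the small one. We also need relations on the small plate, and the language cannot declare any. We obtain them from patterns so rare that their presence in plate $y$ is a matter of chance. Fix $g\le k$. For subsets $T_1,\dots,T_g,W$ of $[n]$, define
$$G(T_1,\dots,T_g;W)\iff\text{some } b \text{ has } A_j[b]=T_j \text{ for all } j\le g \text{ and } H_h[b]\cap W=\emptyset\text{ for all }h\le m.$$
The size of $W$ controls the probability of this event.

A *set formula* is a first-order formula whose variables $S_1,\dots,S_k$ range over subsets of $[n]$, and whose atoms are inclusions and instances of $G$. Note that a set formula does not mention $m$.

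**Lemma 1** *For every set sentence and every $m\ge1$, some plate formula without free logvars agrees with the sentence on all rich outcomes.*

*Proof.* We translate each set formula $\varphi$ twice. On rich outcomes, $\varphi^y$ will hold at $b$ exactly when $\varphi$ holds with $S_i=A_i[b]$ for all $i$. Similarly, $\varphi^z$ will hold at $c$ exactly when $\varphi$ holds with $S_i=B_i[c]$.

Let $E_{ij}(y,z)=\forall x\,(A_i\leftrightarrow B_j)$. Both translations commute with connectives. Put
$$(S_i\subseteq S_j)^y=\forall x\,(A_i\to A_j),\qquad(\exists S_i\,\varphi)^y=\exists z\,\Big(\varphi^z\wedge\bigwedge_{j\ne i}E_{jj}\Big),$$
and define the $z$-translations symmetrically. For an atom $\alpha=G(S_{i_1},\dots,S_{i_g};S_w)$, put
$$\alpha^z=\exists y\,\Big(\bigwedge_{j\le g}E_{j\,i_j}\wedge\forall x\,\big(B_w\to\bigwedge_{h}\neg H_h\big)\Big),\qquad \alpha^y=\exists z\,\Big(\alpha^z\wedge\bigwedge_jE_{jj}\Big).$$
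Correctness follows by induction, because richness supplies the required tuple in the other plate. A sentence $\psi$ is translated as $\exists y\,\psi^y$. □

In the rest of this section $g=3$. For $V,W\subseteq[n]$, let
$$R_{V,W}=\{(a,a'):G(V,\{a\},\{a'\};W)\}.$$
Call a relation on $[n]$ *available* if it equals some $R_{V,W}$. Singletons are definable from inclusion, so set formulas can quantify over individuals, sets and available relations.

**Lemma 2** *Fix $m$, let $n$ be large, and let $2^{4n}\le N\le2^{mn}$. With probability at least $1-\exp(-2^{2n/3})$:*

*(i) every relation on $[n]$ with at most $2\sqrt n$ pairs is available;*

*(ii) for $D=[\lfloor n^{1/4}\rfloor]$ and some available $R$, the $n$ sets $\{e\in D:(a,e)\in R\}$, $a\in[n]$, are distinct.*

*Proof.* First let the size of plate $y$ be Poisson with mean $N$, and fix $W$. An individual witnesses at most one triple $(V,a,a')$. Hence the numbers of witnesses of the various triples are independent Poisson variables, with mean
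$$\lambda=N2^{-3n-m|W|}.$$
So the $2^n$ relations $R_{V,W}$ are independent, and each contains every pair independently with probability $\theta=1-e^{-\lambda}$.

As $|W|$ grows from $0$ to $n$, the mean $\lambda$ falls by factors of $2^m$ from at least $2^n$ to at most $2^{-3n}$. Thus for either value $\mu\in\{n^{-2},1\}$ we can fix $W$ with $2^{-m}\mu<\lambda\le\mu$.

For (i), take $\mu=n^{-2}$. A given relation with $s\le2\sqrt n$ pairs equals $R_{V,W}$ with probability
$$\theta^se^{-\lambda(n^2-s)}\ge(2^{-m-1}n^{-2})^{2\sqrt n}e^{-1}\ge2^{-n/4}.$$
So (i) fails with probability at most $2^{n^2}\exp(-2^{3n/4})$.

For (ii), take $\mu=1$, so that $\theta$ is bounded away from $0$ and $1$. A given $V$ fails with probability at most $n^2(\theta^2+(1-\theta)^2)^{|D|}\le1/2$. So (ii) fails with probability at most $2^{-2^n}$.

The Poisson size equals $N$ with probability at least $1/(e\sqrt N)$. Conditioning on this event multiplies the failure bounds by at most $e2^{mn/2}$, which gives the claim. □

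We now define arithmetic on the small plate. The idea of extracting arithmetic from random relations by monadic quantifiers is due to Kaufmann and Shelah [11].

**Theorem 1** *Suppose $\{1^n:n\in L\}\in\mathsf{LinH}$. There is an integer $K$ such that, for every integer $K'\ge K$, some three-plate model and query satisfy*
$$|p(n,N,N)-\mathbf 1_L(n)|\le\exp(-2^{n/2})$$
*for all large $n$ and all $N$ with $2^{Kn}\le N\le2^{K'n}$.*

*Proof.* We write a set sentence $\psi$ that, under (i) and (ii), holds exactly when $n\in L$.

Given a set $D$ and available relations $R$ and $O$, let $a\prec a'$ mean
$$\exists e\in D\,\Big(\neg R(a,e)\wedge R(a',e)\wedge\forall e'\in D\,\big(O(e',e)\to(R(a,e')\leftrightarrow R(a',e'))\big)\Big).$$
For some parameters, $\prec$ is a strict linear order on $[n]$. Indeed, take $D$ and $R$ from (ii), and let $O$ be a strict linear order on $D$. It has at most $\sqrt n$ pairs, so it is available by (i). Then $\prec$ compares $n$ distinct subsets of $D$ lexicographically.

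Now take *any* parameters for which $\prec$ is a strict linear order. A subset $I'\subseteq I$ that contains the least element of $I$ (if there is one) cuts $I$ into consecutive blocks, one starting at each element of $I'$. Let $\mathsf{Same}(I,J)$ say that there are such subsets $I'\subseteq I$ and $J'\subseteq J$, and an available bijection $F:I'\to J'$, with the following property: for each $a\in I'$, some available relation is a bijection from the block of $a$ to the block of $F(a)$.

This is a set formula, and it implies $|I|=|J|$. Conversely, suppose $|I|=|J|$. Cut both sets into blocks of $\lceil\sqrt n\rceil$ elements, the last block possibly shorter. Every bijection needed has at most $2\sqrt n$ pairs, so $\mathsf{Same}(I,J)$ holds by (i).

Identify individuals with their ranks $0,\dots,n-1$ under $\prec$. Then $a+a'=a''$ is expressed by
$$a\preceq a''\ \wedge\ \mathsf{Same}\big(\{e:e\prec a'\},\{e:a\preceq e\prec a''\}\big).$$
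Let $\varphi$ be a monadic second-order sentence for $L$. Let $\psi$ say that, for some $D,R,O$, the relation $\prec$ is a strict linear order and $\varphi$ holds with this order and this addition. Under (i) and (ii), $\psi$ holds exactly when $n\in L$.

Let $k\ge4$ bound the number of variables in $\psi$, and put $K=k+1$ and $m=K'$. The query asserts the plate formula given by Lemma 1. By (1) and Lemma 2, its value differs from $\mathbf 1_L(n)$ with probability at most $2^{kn+1}\exp(-2^n)+\exp(-2^{2n/3})$. □

## 4 Convergence

We start with domains of comparable sizes. The next lemma is the usual argument by extension axioms [9], with its error term.

**Lemma 3** *For every model with $r$ plates and every query, there are a rational $p^*$ and a constant $C$ such that*
$$|p(N_1,\dots,N_r)-p^*|\le C\,(\max_iN_i)^r\,2^{-(\min_iN_i)/C}.$$

*Proof.* A *point* is a choice of one individual per plate. Its *type* lists its $\sigma$-noises for all $\sigma$. Consider the following property: for every point and every $i$, changing the $i$th coordinate produces every possible combination of the noises that involve the $i$th logvar. The $N_i$ choices of this coordinate are independent trials, each with success probability bounded below by a positive constant. By the union bound, the property fails with probability at most the stated quantity.

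When the property holds, the value of each node at a point is a function of the point's type, and this function does not depend on the sizes. This follows by induction along the graph. Table nodes are immediate. An aggregation over plate $i$ is a disjunction over all types that agree with the given one on the noises not involving that plate.

Complete the arguments of each query atom to a point, using individual $1$. The query then agrees with a fixed event about the noises on $[n_0]$. Let $p^*$ be the probability of this event. □

**Theorem 2** *Let $N(n)\ge n$ be any integer sequence. Then $p(n,N(n),N(n))$ converges for all three-plate models and all queries if and only if $(\log N(n))/n$ tends to $0$ or to $\infty$.*

*Proof.* There are four cases.

*The ratio tends to $0$.* Apply Lemma 3.

*The ratio has no limit in $[0,\infty]$.* Choose a rational $q\in(0,1)$ with $\log(1/q)$ strictly between the lower and upper limits. Let $X(x,y)$ be a root that is true with probability $q$. The query $\exists y\forall x\,X$ has probability $1-(1-q^n)^N$, which has both $0$ and $1$ as limit points.

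*The ratio tends to $\rho\in(0,\infty)$.* Apply Theorem 1 to $L=\{n:\lfloor\log n\rfloor\text{ is even}\}$, which is decidable in linear time from $1^n$. Choose a rational $\delta\in(0,1)$ and an integer $K'$ with $K\delta<\rho<K'\delta$. Add a root $U(x)$ that is true with probability $\delta$, and relativize every quantifier over $x$ to $U$.

Given $U$, the query behaves as in the original model with sizes $(|U|,N,N)$. With probability tending to one, $|U|=(\delta+o(1))n$, and hence $2^{K|U|}\le N\le2^{K'|U|}$. Therefore $p=\mathbb P(|U|\in L)+o(1)$. For $n=\lceil3\cdot2^j/\delta\rceil$ we have $\lfloor\log|U|\rfloor=j+1$ with probability tending to one. So $p$ again has both $0$ and $1$ as limit points.

*The ratio tends to $\infty$.* Fix any model. For individuals $b$ and $c$ of plates $y$ and $z$, define a *configuration* $w(b,c)$. It has a *header*, listing the noises at $(b,c)$ that do not involve $x$. It also gives each $a\in[n]$ a *color*, listing the noises at $(a,b,c)$ that involve $x$. For some constant $C$, there are at most $2^{Cn}$ configurations, each with probability at least $2^{-Cn}$.

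Consider the following property. For every $c$, varying $b$ produces all possible values of the part of $w(b,c)$ that involves $y$, and the same holds with the two plates exchanged. It fails with probability at most
$$2N\,2^{Cn}\exp(-N2^{-Cn}).$$
This tends to zero, because eventually $2^{Cn}\le\sqrt N$.

Assume the property. We claim that, for each node and each header, the value of the node at $(a,b,c)$ is given by a fixed monadic second-order formula about $a$ in the colored set $w(b,c)$. The formula uses only equality and the colors. The proof is by induction along the graph. Table nodes give Boolean combinations, and aggregation over $x$ gives a first-order quantifier. Aggregation over $y$ gives a disjunction over new headers and a quantification over new colorings, both required to preserve the noises that do not involve $y$. Aggregation over $z$ is similar.

Such a formula depends only on the color of $a$ and on the sizes of the color classes up to a constant threshold. This is the standard Ehrenfeucht argument: if two colored sets have equal class sizes up to threshold $2T$, any subset of one can be matched in the other so that the refined classes agree up to threshold $T$.

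With probability tending to one, all classes exceed the threshold in every $w(b,c)$ with $b,c\le n_0$. The query then agrees with a fixed event about the noises on $[n_0]$, so its probability converges. □

The last case depends on the syntax of plates. In ordinary two-sorted logic one can declare a random binary relation on the small domain and let the large domain supply its subsets. Convergence then fails for superexponential $N$, by [11].

With two plates, the characterization in Theorem 2 is false. For instance, the next result gives convergence for $N=\lfloor e^n\rfloor$, where three plates can oscillate.

**Theorem 3** *If $N(n)^{1/n}$ tends to a transcendental number $\beta>1$, then $p(n,N(n))$ converges for all two-plate models and all queries.*

*Proof.* Let $\pi_\xi$ be the probability of value $\xi$ of the $\{x\}$-noise. Condition on these noises. We may assume that each $\xi$ occurs $k_\xi=(\pi_\xi+o(1))n$ times.

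The *profile* of an individual $b$ of plate $y$ consists of its $\{y\}$-noise and of one nonempty set $T_\xi$ for each $\xi$. The set $T_\xi$ contains the $\{x,y\}$-noise values found at $(a,b)$ as $a$ ranges over individuals with noise $\xi$. Let $q(T)$ be the probability that an $\{x,y\}$-noise lies in $T$. A given profile has probability
$$\Theta\Big(\prod_\xi q(T_\xi)^{k_\xi}\Big)=(\alpha+o(1))^{-n},\qquad\text{where }\ \alpha=\prod_\xi q(T_\xi)^{-\pi_\xi}.$$
Prescribing in addition an allowed noise value at one pair $(a,b)$ costs only a constant factor.

The number $\alpha$ is algebraic, so $\alpha\ne\beta$. With probability tending to one, no profile with $\alpha>\beta$ occurs, and each profile with $\alpha<\beta$ occurs together with each allowed noise value at each $a$.

In that case the value of a node at $(a,b)$ is a fixed function of the noises at $(a,b)$ and the profile of $b$. Indeed, the combinations seen when $a$ varies are determined by the profile, and those seen when $b$ varies are determined by the noise of $a$. Finally, with probability tending to one, every $b\le n_0$ has all its sets $T_\xi$ full. So the query agrees with a fixed event about the noises on $[n_0]$. □

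## 5 Domain complexity

We first answer the question left open in [6], in its original form.

**Theorem 4** *There are a three-plate model and a query for which exact inference, with explicitly listed domains as the only input, is $\#\mathsf P_1[1]$-equivalent.*

*Proof.* The probability has a known denominator with polynomially many bits, so the upper bound follows from Theorem 5 below.

For hardness we use [1, Thm. 3.1]. It gives a relational first-order sentence $\Theta$ whose number $f(u)$ of models on $[u]$ is $\#\mathsf P_1$-complete.

We first pass to universes whose size is a power of two. Let $s\ge2$ exceed all arities in $\Theta$. Add a unary symbol $U$ and an $(s+1)$-ary symbol $Z$. Let $\Theta'$ say that $U$ is nonempty, that the old relations hold only within $U$ and satisfy $\Theta$ there, and that every tuple of $Z$ starts in $U$. On a universe of size $D$, the number of models of $\Theta'$ is
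$$F(D)=\sum_{u=1}^D\binom Du f(u)\,2^{uD^s}.$$
For large $D$, each coefficient $\binom Duf(u)$ is below $2^{D^s}$. So $f(u)$ can be read from $F(2^n)$, where $n=\lceil\log u\rceil$; finitely many small $u$ are handled by a table.

Now use the roots of Section 3, taking the subsets of $[n]$ as the universe of $\Theta'$. Encode each ground literal by a $g$-tuple of sets, for a constant $g$. The tuple lists the arguments, padded with $\emptyset$ to length $s+1$, followed by a sequence of sets $\emptyset$ and $[n]$ that identifies the symbol and the sign. Call the literal *present* if $G(T_1,\dots,T_g;[n])$ holds for its code.

A set sentence $\psi$ can say that exactly one literal of each ground atom is present, and that the resulting structure satisfies $\Theta'$. Let $k\ge g$ bound its number of variables. Put $m=k+1$ and $N=2^{(g+m)n}$, and take the query given by Lemma 1. All three sizes are polynomial in $u$.

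Let $J$ be the number of ground atoms, so that $2J\le2^{gn}$. An individual of plate $y$ witnesses at most one literal, and it witnesses any given literal with probability $1/N$. Hence every structure arises with the same probability
$$\pi=\sum_{j=0}^J(-1)^j\binom Jj\Big(1-\frac{J+j}N\Big)^N,$$
which is computable in polynomial time. Thus $\mathbb P(\psi)=\pi F(2^n)$.

Requiring exactly one witness for each of the $J$ true literals, and none for the others, gives
$$\pi\ge\frac{N(N-1)\cdots(N-J+1)}{N^J}\Big(1-\frac{2J}N\Big)^{N}\ge\tfrac12e^{-4J}\ge\tfrac12\exp(-2^{gn+1}).$$
By (1), $|p(n,N,N)-\mathbb P(\psi)|\le2^{kn+1}\exp(-2^{(g+1)n})$, which is less than $\pi/4$ for large $n$. So $F(2^n)$ is the integer nearest to $p(n,N,N)/\pi$. □

When sizes are written in binary, the exact probability may have exponentially many digits. We therefore consider *numerical inference*: given the sizes in binary and $t$ in unary, output a rational within $2^{-t}$ of $p$. The proof above needs only $t=6J+4$, so numerical inference is also $\#\mathsf P_1$-hard.

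This lower bound is tight, although there are now exponentially many inputs of each length. The reason is that $p$ can be interpolated from its values at polynomially many sizes. Comparisons between neighboring sizes appear in the smoothness laws of Shelah [15] and of Boppana and Spencer [3]. Here we need a version of high order, with exponentially small error. We use two published results.

- Braverman [4]: for each depth $d$ there is $C_d$ such that replacing uniform input bits by $(\log(S/\eta))^{C_d}$-wise independent bits changes the acceptance probability of a depth-$d$, size-$S$ Boolean circuit by at most $\eta$.
- Toda and Watanabe [16]: a function that counts polynomial-length strings satisfying a predicate in the polynomial hierarchy is computable in polynomial time with one call to $\#\mathsf P$.

**Theorem 5** *For every fixed model and query, numerical inference takes polynomial time with one call to a $\#\mathsf P_1$ function. The call depends only on $t$ plus the total bit length of the sizes.*

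*Proof.* Let $\ell$ be this sum. By increasing $t$, we may assume that $\ell$ exceeds any given constant.

Round all table entries to multiples of $2^{-3\ell}$, and let $\tilde p$ be the query probability in the rounded model. At the input sizes there are $O(2^\ell)$ ground nodes, so $|p-\tilde p|\le2^{-t-1}$ there. It suffices to approximate $\tilde p$ within $2^{-t-1}$.

Each ground table node is now a function of its parents and of $3\ell$ fair coins. For sizes up to $2^{\ell+1}$, the query is thus computed from fair coins by a circuit of constant depth and size $2^{O(\ell)}$. The same holds for the circuits with switches described below. Put $\eta=2^{-\ell^2}$. By Braverman's theorem, there is $\kappa=\ell^{O(1)}$ such that $(2\kappa-1)$-wise independence gives error at most $\eta$ for all these circuits. Put $M=8\kappa^2$ and $\gamma=1/(4M+2)$.

*Step 1: an interpolation formula.* Let $\Lambda=\{\pm1,\pm3,\dots,\pm(2\kappa-1)\}$. Let $w_j$ be the Lagrange weights for which $f(0)=\sum_{j\in\Lambda}w_jf(j)$ whenever $f$ is a polynomial of degree below $2\kappa$. For $|j|=2a-1$,
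$$|w_j|=\frac{((2\kappa-1)!!)^2}{|j|\,2^{2\kappa-1}(\kappa-a)!\,(\kappa+a-1)!}\le2\kappa\left(\binom{2\kappa}\kappa4^{-\kappa}\right)^2\le1.$$

Fix all sizes but one, and display only that one. We claim that, if $s\ge1$, $N'-Ms\ge n_0$ and $N'+Ms\le2^{\ell+1}$, then
$$\Big|\tilde p(N')-\sum_{j\in\Lambda}w_j\,\tilde p(N'+js)\Big|\le\eta/\gamma.\tag{2}$$

Give the plate $N'-Ms$ permanent individuals and $2M$ blocks of $s$ further individuals. Give each block an input bit, its *switch*, and let aggregations ignore the blocks that are switched off. If $M+j$ switches are on, the circuit accepts with probability $\tilde p(N'+js)$.

With uniform switches, this happens with probability $\beta_j=\binom{2M}{M+j}4^{-M}$. For $|j|<2\kappa$,
$$\beta_j=\beta_0\prod_{i=1}^{|j|}\Big(1-\frac{2i-1}{M+i}\Big)\ge\frac{1-j^2/M}{2M+1}\ge\gamma.$$
Add $\gamma$ to $\beta_0$, and subtract $\gamma w_j$ from $\beta_j$ for each $j\in\Lambda$. Since $|w_j|\le1$ and $\sum_jw_j=1$, the result is again a probability distribution. Draw $j$ from it, and turn on a uniformly chosen set of $M+j$ switches.

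Given $j$, the probability that $d$ specified switches are all on is a polynomial in $j$ of degree $d$. For $d<2\kappa$, the choice of weights leaves its expectation unchanged. So the new switches, together with the independent coins, are $(2\kappa-1)$-wise independent. The acceptance probability has moved by $\gamma$ times the left side of (2), and by at most $\eta$. This proves (2).

*Step 2: reduction to a few sizes.* Put $T=M+2\kappa+n_0$. Call an integer in $[n_0,2^{\ell+1}]$ *round* if it equals $a2^e$ for integers $a\le3T$ and $e\ge0$. There are $\ell^{O(1)}$ vectors of round sizes. Suppose that $\tilde p$ is known within $\eta$ at all of them. We apply (2) at successively finer scales, as in the subdivision scheme of Deslauriers and Dubuc [8].

An input size $N<2T$ is already round. Otherwise choose $e$ with $T2^e\le N<2T2^e$. For $0\le i\le e$, let $I_i$ contain the multiples of $2^i$ within distance $2\kappa2^i$ of $N$. Then $|I_i|\le4\kappa+1$, all members of $I_e$ are round, and $N\in I_0$.

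Take $i<e$ and $N'\in I_i$. If $N'$ is a multiple of $2^{i+1}$, it lies in $I_{i+1}$. Otherwise $N'+j2^i\in I_{i+1}$ for all $j\in\Lambda$. Formula (2) then applies with $s=2^i$, because
$$n_0\le N-(2\kappa+M)2^i\qquad\text{and}\qquad N+(2\kappa+M)2^i\le2N\le 2^{\ell+1}.$$
So estimates on $I_{i+1}$ with error $\varepsilon$ yield estimates on $I_i$ with error at most $2\kappa\varepsilon+\eta/\gamma$.

Treat the plates one after another, keeping estimates on a product of at most $(4\kappa+1)^r$ size vectors. There are at most $\ell$ refinements in all, and exact rational arithmetic takes polynomial time. The final error is at most
$$(\ell+1)(2\kappa)^\ell\eta/\gamma=2^{-\ell^2+O(\ell\log\ell)}\le2^{-t-1}.$$

*Step 3: the values at round sizes.* We replace the coins by a short seed, following the idea of Nisan and Wigderson [14]. Index the coins by elements of a field of characteristic two and size $2^{O(\ell)}$. The seed is a polynomial of degree below $2\kappa$ over this field. Each coin is the first bit of the polynomial's value at its index. These coins are $2\kappa$-wise independent, so the fraction of seeds that make the query true is within $\eta$ of $\tilde p$.

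The seed has length $h=\ell^{O(1)}$, and each coin is computable from it in polynomial time. Evaluating the query involves a bounded number of nested quantifiers over $O(\ell)$-bit individuals. Hence acceptance is a predicate in the polynomial hierarchy.

Let $v_i$ be the number of accepting seeds for the $i$th vector of round sizes. The integer $\sum_i2^{i(h+1)}v_i$ determines every $v_i$. It counts triples consisting of an index $i$, an accepting seed, and a string of length $i(h+1)$. By the theorem of Toda and Watanabe, it can be computed from $1^\ell$ with one call to $\#\mathsf P$. The argument of this call is computed from $1^\ell$ in polynomial time, so the answer is a $\#\mathsf P_1$ function of $1^\ell$. □

The oracle's answer can be supplied as advice. Thus numerical inference in a fixed model is not $\mathsf{NP}$-hard unless $\mathsf{NP}\subseteq\mathsf P/\mathrm{poly}$.

With two plates the oracle is unnecessary. The expansion in the next proof is essentially the Skolemization of [17], which gives time polynomial in the sizes. Combined with Lemma 3, it gives time polynomial in their logarithms and $t$.

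**Theorem 6** *For every fixed model with at most two plates and every query, numerical inference takes polynomial time.*

*Proof.* Let plates $x$ and $y$ have sizes $n\le N$, and define $\ell$ as before. If $n$ exceeds a suitable constant multiple of $\ell$, output the number $p^*$ of Lemma 3. So assume $n=O(\ell)$.

Call a ground node *outer* if it is not in plate $y$. The other ground nodes form $N$ *columns*, one for each individual $b$. Let $\omega$ be an assignment to the outer nodes that is consistent with the query. Let $f(\omega)$ be the product of the conditional probabilities of the outer nodes that do not aggregate over $y$. With $\omega$ fixed, the conditional probabilities within a column define a distribution $\mathbb P_\omega$ on that column.

Let $v$ be an outer node that aggregates over $y$, with parent $v_b$ in column $b$. Its factor in the joint distribution is $\prod_b(1-v_b)$ if $\omega(v)=0$, and $1-\prod_b(1-v_b)$ otherwise. Expanding these factors gives
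$$p(n,N)=\sum_{\omega,T}(-1)^{|T|}f(\omega)\,\lambda(\omega,T)^{N-n_0}\prod_{b\le n_0}\lambda_b(\omega,T).$$
Here $T$ ranges over sets of such nodes $v$ with $\omega(v)=1$. The number $\lambda$ is the $\mathbb P_\omega$-probability that $v_b=0$ whenever $v\in T$ or $\omega(v)=0$. The number $\lambda_b$ also requires the query's assignments in column $b$.

There are $2^{O(n)}$ terms. Each is invariant under permutations of the individuals $a>n_0$ of plate $x$, and each such individual carries one of boundedly many patterns of $(\omega,T)$. So the terms fall into $n^{O(1)}$ groups of equal terms, with multinomial multiplicities.

Each $\lambda$ and $\lambda_b$ can be computed exactly in polynomial time. Enumerate the values of the boundedly many nodes of the column outside plate $x$, and expand the aggregations over $x$ as above. Each remaining sum factorizes over the $n$ individuals.

All factors other than the sign lie in $[0,1]$, so it suffices to compute each power within $2^{-t-O(n)}$. Repeated squaring amplifies rounding errors by a factor $O(N)$, so $O(\ell)$ fractional bits are enough. □

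With three plates, even constant error is unlikely to be attainable in polynomial time. Take a unary language $A\in\mathsf{NP}$. For a large enough $d$, the set $L=\{u^d:1^u\in A\}$ satisfies the hypothesis of Theorem 1. For large $u$ and $n=u^d$, an estimate of $p(n,2^{Kn},2^{Kn})$ within $1/4$ then decides whether $1^u\in A$. So if Theorem 6 held for three plates, even just for $t=2$, every unary language in $\mathsf{NP}$ would be in $\mathsf P$. This is equivalent to $\mathsf E=\mathsf{NE}$ [2].

## 6 Conclusion

Domain sizes are irrelevant to a fixed query in a classic plate model. With existential aggregation they remain irrelevant in the limit, provided that all sizes grow and the largest is subexponential in the smallest. We have shown that this cannot be extended to exponential gaps, where three plates suffice to define arithmetic. Along sizes $(n,N,N)$, convergence returns when the gap is superexponential. We have also shown that domain complexity is $\#\mathsf P_1[1]$-equivalent in the worst case, both for exact inference with listed domains and for numerical inference with binary sizes. Three plates suffice for hardness, while two plates give polynomial time.

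Several questions remain. We have not classified convergence when all three sizes grow at different rates. Nor have we treated evidence whose probability vanishes as the domains grow. Finally, our hard models have nodes that lie in three plates at once, and we do not know whether Theorem 6 extends to many plates when each node lies in at most two.

## References

1. P. Beame, G. Van den Broeck, E. Gribkoff, and D. Suciu. Symmetric weighted first-order model counting. In *PODS*, pages 313–328, 2015.
2. R. V. Book. Tally languages and complexity classes. *Information and Control*, 26:186–193, 1974.
3. R. Boppana and J. Spencer. Smoothness laws for random ordered graphs. In *Logic and Random Structures*, DIMACS Series 33, 1997.
4. M. Braverman. Polylogarithmic independence fools AC⁰ circuits. *Journal of the ACM*, 57(5), 2010.
5. L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8(3):410–421, 1979. (Introduces $\#\mathsf P_1$.)
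6. F. G. Cozman and D. D. Mauá. The complexity of plate probabilistic models. In *Scalable Uncertainty Management*, 2015.
7. F. G. Cozman and D. D. Mauá. The complexity of Bayesian networks specified by propositional and relational languages. *Artificial Intelligence*, 262:96–141, 2018.
8. G. Deslauriers and S. Dubuc. Symmetric iterative interpolation processes. *Constructive Approximation*, 5:49–68, 1989.
9. R. Fagin. Probabilities on finite models. *Journal of Symbolic Logic*, 41(1):50–58, 1976.
10. M. Jaeger. Convergence results for relational Bayesian networks. In *LICS*, 1998.
11. M. Kaufmann and S. Shelah. On random models of finite power and monadic logic. *Discrete Mathematics*, 54:285–293, 1985.
12. V. Koponen. Conditional probability logic, lifted Bayesian networks, and almost sure quantifier elimination. *Theoretical Computer Science*, 848:1–27, 2020.
13. M. More and F. Olive. Rudimentary languages and second-order logic. *Mathematical Logic Quarterly*, 43:419–426, 1997.
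14. N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49:149–167, 1994.
15. S. Shelah. Very weak zero one law for random graphs with order and random binary functions. arXiv:math/9606230, 1996.
16. S. Toda and O. Watanabe. Polynomial-time 1-Turing reductions from #PH to #P. *Theoretical Computer Science*, 100:205–221, 1992.
17. G. Van den Broeck, W. Meert, and A. Darwiche. Skolemization for weighted first-order model counting. In *KR*, 2014.
18. F. Q. Weitkämper. An asymptotic analysis of probabilistic logic programming, with implications for expressing projective families of distributions. arXiv:2102.08777, 2021.
19. C. Wrathall. Rudimentary predicates and relative computation. *SIAM Journal on Computing*, 7(2):194–209, 1978.
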